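# ONE MORE STEP, ALMOST NO REWARD: CYCLING THAT SURVIVES DAMPING IN ITERATIVE DPO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iterative preference learning refits a policy to comparisons of its own responses and then resets the reference. In a recent example, 32 inner gradient steps of direct preference optimization (DPO) produce a suboptimal cycle, although IPO and one-step DPO converge globally. That cycle loses less than an eighth of the reward range, is certified on a narrow interval of scales, and disappears under damping. We prove a separation without these restrictions. For every small $\varepsilon>0$, we construct a finite two-parameter policy family with a fixed Bradley–Terry reward. At all sufficiently large scales, one-step DPO and IPO of any depth converge globally to the optimum with increasing reward. DPO with two or more inner steps instead carries every policy that is not already $\varepsilon$-optimal into a region where it circulates forever. Its reward there is within an $\varepsilon$ fraction of the reward range of the worst response. No rule for damping the update restores convergence, which rules out extending the IPO-envelope safeguard to general features. The depth and dimension are minimal. A bounded trap that persists at all large scales can exist with four reward values, but not with three.

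## 1 INTRODUCTION

When an iterative alignment method oscillates, the usual remedy is to move less in each round, by regularizing more strongly or by adopting only part of the fitted update. This helps when the update points in a good direction and goes too far. We show that a second gradient step of DPO can instead change the direction. The change is arbitrarily small, yet it accumulates into the loss of almost all reward.

DPO fits policy log-ratios with a logistic loss (Rafailov et al., 2023), and identity preference optimization (IPO) uses a squared loss (Gheshlaghi Azar et al., 2024). Anonymous (2027, Theorem 3.1) separated their iterated versions in a nine-response model. There, every frozen inner problem is stable, and the only outer fixed point is locally stable and reward-optimal. IPO and one-step DPO converge globally, while 32-step DPO has an attracting two-cycle. The cycle arises from overshooting the optimum, and the same paper removes it by damping. Whether its safeguard extends to general features was left open.

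We keep that procedure, its loss normalization, and all of these favorable properties. The table summarizes how the failure is strengthened.

| | Anonymous (2027), Theorem 3.1 and Corollary B.3 | Theorem 3.1 below |
|---|---|---|
| Failing depths at a common scale | $31,\dots,34$ | all of $2,3,\dots,\infty$ |
| Scales with an undamped separation | $0.377<\beta<0.378$ | a half-line $\beta\ge\beta_0$ |
| Loss as a fraction of the reward range | below $1/8$ on the principal cycle | above $1-2\varepsilon$ |
| Failing initial policies | an open set | all that are not $\varepsilon$-optimal |
| Agreement of DPO and IPO updates | second order at the optimum | also relative error at most $\varepsilon$ everywhere |
| Effect of damping | can restore convergence | cannot restore convergence |

Three results follow. The first is the separation itself. The second is that no damping rule makes DPO converge for general features, even if the rule knows the true reward. The third identifies the least depth, dimension, and number of reward values that permit such a trap.

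These gains have a cost. Our models are large, and so is $\beta_0$. The earlier example is much smaller and separates the undamped methods at a moderate scale. The appendix states the lemmas and the construction before giving the proofs.

## 2 RELATED LITERATURE

**Inner depth and loss nonlinearity.** Tang et al. (2024) relate convex preference losses through their second-order expansions. The closest work, Anonymous (2027), expresses the cubic difference between DPO and IPO through fourth moments of the comparison features. It also obtains cycles at every depth of at least 16, on depth-dependent scale intervals, and for IPO mixtures with a small logistic weight $\lambda$. Its quantified near-IPO cycles lose reward of order $\lambda$. We take from that paper the setting, the frozen descent argument, and the idea of following fourth moments through the inner iteration. Our proof uses the component of this correction perpendicular to the update.

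**Misspecification and on-policy guarantees.** Gopalan et al. (2025) show that one DPO fit in a restricted class can lower reward at large $\beta$ under imbalanced comparison frequencies. Kim et al. (2026) prove fast convergence of on-policy DPO under realizability. Our comparisons are on-policy, our reward is not realizable, and IPO succeeds in the same model.

**Cyclic preferences and cyclic policies.** Chen et al. (2026) obtain oscillations of both IPO and DPO from Condorcet cycles among responses. Even when responses are ordered, win rates between policies can be cyclic, as with nontransitive dice (Munos et al., 2024, Appendix C). We use this known effect to place a copy of the disc game of Balduzzi et al. (2019) among distributions of equal mean reward. Our potential for three reward values is the weighted-utility form of a skew-symmetric bilinear preference (Fishburn, 1982; Chew, 1983).

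**Reference updates and conservative steps.** Reference resets are used by Gorbatovski et al. (2025). Huang et al. (2026) analyze how they allow strong regularization in policy optimization with reward feedback. Our result concerns this conservative regime under preference feedback and misspecification.

**Approximation and averaging.** Andrade et al. (2021) use approximation to embed prescribed dynamics in matrix games. Our approximation step adapts bias removal for Bernstein operators (Butzer, 1953; Micchelli, 1973). The periodic correction in our Lyapunov function is a standard averaging device (Sanders et al., 2007).

## 3 MAIN RESULTS

### 3.1 The damped procedure and the reward target

A *model* consists of a finite response set, weights $h(y)>0$, a reward $r(y)$, and features $\phi(y)$ whose differences span $\mathbb R^m$. Put

$$p_\theta(y)\propto h(y)e^{\theta^\top\phi(y)},\qquad J(\theta)=\mathbb E_\theta\, r(Y),\qquad J_*=\sup_\theta J(\theta).$$

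In a round with reference $p_\theta$, two responses $Y,Y'$ are drawn independently from $p_\theta$. The first is preferred with the Bradley–Terry probability $q=1/(1+e^{r(Y')-r(Y)})$. Write

$$d=\phi(Y)-\phi(Y'),\qquad H_\theta=\tfrac14\mathbb E_\theta[dd^\top],\qquad b_\theta=\mathbb E_\theta[d(q-\tfrac12)].$$

At scale $\beta>0$, the candidate parameter is $\theta+w/\beta$. For $\lambda\in[0,1]$, its loss is

$$L_\lambda(w;\theta)=\mathbb E_\theta\Phi_\lambda(d^\top w)-b_\theta^\top w,\qquad \Phi_\lambda(z)=(1-\lambda)\frac{z^2}{8}+\lambda\log\cosh\frac z2. \tag{1}$$

Up to additive constants, $L_1$ is the DPO loss and $L_0$ is the matched IPO loss of Anonymous (2027). Gradient descent (GD) with step $\eta$ and depth $K$ gives

$$w_{\lambda,0}=0,\qquad w_{\lambda,j+1}=w_{\lambda,j}-\eta\nabla_wL_\lambda(w_{\lambda,j};\theta),\qquad F_{\lambda,K}(\theta)=\theta+\frac{w_{\lambda,K}(\theta)}{\beta}. \tag{2}$$

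Depth $K=\infty$ means exact minimization. A *run* is a sequence

$$\theta_{i+1}=\theta_i+\frac{a_i}{\beta}\,w_{\lambda_i,K_i}(\theta_i),\qquad a_i\in[0,1],\quad 1\le K_i\le\infty. \tag{3}$$

The fractions $a_i$, the losses, the depths, and the inner steps may change between rounds according to any rule. A run is *non-stalling* if $\sum_i a_i=\infty$. The undamped procedure has $a_i=1$.

### 3.2 A low-reward trap at every depth above one

**Theorem 3.1 (Nearly equal updates, opposite rewards).** *For every $\varepsilon\in(0,1/10)$ there are a model with $m=2$, a number $\beta_0\ge1$, and a compact annulus $\mathcal T$ surrounding the origin with the following properties. The reward takes five values, with minimum $0$ and maximum $R>0$, and*

$$J_*>(1-\varepsilon)R,\qquad \max_{\mathcal T}J<\varepsilon R. \tag{4}$$

*For every $\beta\ge\varepsilon$ and all inner steps $\eta\in[\varepsilon,1]$:*

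1. *Every frozen loss (1) has a unique minimizer, to which GD converges from any starting point. Each step lowers the loss by at least $\frac{3\eta}{4}\|\nabla L_\lambda\|^2$.*

2. *Zero is the unique maximizer of $J$. It is the only fixed point of each $F_{\lambda,K}$ and is locally asymptotically stable. For all $\theta,\lambda,K$,*
$$\|w_{\lambda,K}(\theta)-w_{0,K}(\theta)\|\le\varepsilon\min\{1,\|\theta\|^2\}\,\|w_{0,K}(\theta)\|. \tag{5}$$
*In particular, equal-depth DPO and IPO agree through second order at zero.*

3. *Suppose that every round uses IPO or depth one, and that $a_i\le\beta/\beta_0$. Reward then increases strictly whenever the parameter moves. Every such non-stalling run converges to zero, from any initialization.*

4. *Suppose that every round has $\lambda_i\ge\varepsilon$ and $K_i\ge2$, and that $J(\theta_0)\le J_*-\varepsilon R$. For all choices of the fractions $a_i$,*
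$$\inf_i\|\theta_i\|>0,\qquad \sup_iJ(\theta_i)\le J(\theta_0)+\varepsilon R.$$
*If the run is non-stalling, it eventually remains in $\mathcal T$ and winds around the origin infinitely often.*

For $\beta\ge\beta_0$, parts 3 and 4 both apply without damping. IPO then raises a policy of almost minimal reward to almost maximal reward, and two-step DPO does the reverse. The same model works for every logistic weight $\lambda\ge\varepsilon$. Thus the worst-case loss does not shrink as the logistic weight tends to zero.

### 3.3 Why damping cannot remove the trap

Let $z=H_\theta^{-1}b_\theta$ be the exact IPO solution and $w$ the DPO output. The envelope safeguard of Anonymous (2027) adopts the fraction

$$a=\min\Big\{1,\ \min_{k:\,w_k\ne0}|z_k|/|w_k|\Big\}.$$

Theorem 3.4 of that paper proves global convergence of this rule in its product model. Parts 3 and 4 above immediately give the following.

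**Corollary 3.2 (No damping safeguard for general features).** *In the model of Theorem 3.1, exact IPO converges globally for every $\beta\ge\beta_0$. At the same scales, no choice of fractions makes DPO with depths at least two converge to the optimum from a policy with $J(\theta_0)\le J_*-\varepsilon R$. This includes the envelope safeguard, constant or decreasing damping, and line search on the true reward over $a\in[0,1]$.*

**Outline of the mechanism.** The preference gradient $b_\theta$ need not be the gradient of any function. On a band covering almost the whole reward range, we make it nearly tangent to the closed level curves of $J$, with a very small uphill component.

We choose these curves so that their tangents and normals are eigenvectors of $H_\theta$. At every depth, IPO multiplies $b_\theta$ by a positive function of $H_\theta$. It therefore preserves the sign of the uphill component.

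From the second step onward, DPO also converts some tangential motion into normal motion through a fourth cumulant of the features. This term changes sign around a level curve. It is cubic in the tangential speed, however, so we make the speed large on arcs where it points downhill. Each circuit then loses reward. Damping lengthens the time needed for a circuit without removing this loss.

Responses in the construction contain $n$ tokens. In suitable coordinates, the DPO drift has order $n^{-2}$, the uphill component has order $n^{-5/2}$, and the error from using a finite model is $O(n^{-3})$.

### 3.4 Minimal depth, dimension, and number of reward values

Depth two is minimal because $w_{\lambda,1}=\eta b_\theta$ for every $\lambda$. The next result gives the other two thresholds.

**Proposition 3.3 (When a trap can persist at all large scales).**

1. *Suppose that $m=1$ or that $r$ takes at most three values. Let $\mathcal K$ be a compact set containing no zero of $b_\theta$, and fix $\eta>0$ with $\eta H_\theta\preceq\mathrm{Id}/2$ on $\mathcal K$. For all sufficiently large $\beta$, no non-stalling run with inner step $\eta$ remains in $\mathcal K$, whatever its losses and depths.*

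2. *Theorem 3.1 holds with four reward values if (4) is replaced by $J_*-\max_{\mathcal T}J>R/4$.*

## 4 DISCUSSION

The failure of iterative DPO is not confined to overshooting. It can occur with two inner steps and arbitrarily small outer steps, while the DPO and IPO updates are uniformly close. A safeguard for general features must therefore be able to change the direction of the update.

The result is a worst-case statement about population losses. We give no numerical bound on $n$, and the proof uses $\beta_0=n^2$. The reward range is large, responses with equal features can have different rewards, and the drift is slow. We prove perpetual circulation in an annulus, without asserting convergence to a periodic orbit. We do not know whether the undamped separation can hold on a half-line with a prescribed left endpoint, or whether four reward values allow a near-total loss.

## AI USE STATEMENT

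An AI system developed the results and wrote this paper. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

Appendix B specifies the construction. All arguments are analytic and require no numerical certificate.

## A LEMMAS

Norms are Euclidean. The letters $c,C$ denote positive constants that may change between occurrences, and $f\asymp g$ means $cg\le f\le Cg$. Proofs appear in Appendix C.

**Lemma A.1 (Frozen descent).** *In any model, part 1 of Theorem 3.1 holds whenever $\eta H_\theta\preceq\mathrm{Id}/2$. In that case, for $1\le K\le\infty$, the output $w=w_{\lambda,K}(\theta)$ satisfies*

$$b_\theta^\top w\ge\mathbb E_\theta\Phi_\lambda(d^\top w)+\tfrac{3\eta}{4}\|b_\theta\|^2. \tag{6}$$

*It vanishes exactly when $b_\theta=0$. On compact sets of $\theta$, it is bounded uniformly in $\lambda$ and $K$.*

**Lemma A.2 (The reward law determines the preference gradient).** *Let the reward take values among the distinct entries of $\mathbf r=(r_k)$. Put $P_k(\theta)=\mathbb P_\theta(r(Y)=r_k)$ and $A_{kl}=\tanh((r_k-r_l)/2)$. Then*

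$$J=\mathbf r^\top P,\qquad b_\theta=\sum_k(AP)_k\nabla_\theta P_k. \tag{7}$$

**Lemma A.3 (Rotation at constant reward).** *Let $0<\kappa<1/80$. There are five distinct rewards with minimum $0$ and maximum $R$, probability vectors $P^\pm$, and vectors $v_1,v_2$ such that*

$$\mathbf 1^\top v_j=\mathbf r^\top v_j=v_j^\top AP^\pm=0,\qquad \omega:=v_2^\top Av_1>0,\qquad c_0:=(P^+)^\top AP^->0. \tag{8}$$

*For $z_1^2+z_2^2\le1$, all entries of $P^\pm+z_1v_1+z_2v_2$ are at least some $p_{\min}>0$. Moreover, $\mathbf r^\top P^-\le2\kappa R$ and $\mathbf r^\top P^+\ge(1-\kappa)R$. With four rewards, the same statement holds with these last two bounds replaced by $\mathbf r^\top(P^+-P^-)=3R/10$.*

Our tokens are the six unit vectors $\xi_k=(\cos\frac{k\pi}3,\sin\frac{k\pi}3)$. Let $\mathcal H$ be their convex hull, and define

$$\psi(x)=\log\Big(\frac16\sum_{k=1}^6e^{x^\top\xi_k}\Big).$$

Under $\mathbb E_x$, the tokens $X_1,\dots,X_n$ are independent with probabilities $e^{x^\top\xi_k-\psi(x)}/6$. Their average is $\bar X$.

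**Lemma A.4 (Closed eigenlines of the token covariance).** *The function $\psi$ is even, nonnegative, and 1-Lipschitz. It satisfies $x^\top\nabla\psi>0$ for $x\ne0$, and*

$$\|\nabla\psi\|\asymp\min\{1,\|x\|\},\qquad ce^{-\psi}\,\mathrm{Id}\preceq\nabla^2\psi\preceq\mathrm{Id}. \tag{9}$$

*There is a compact annulus $\mathcal U=-\mathcal U$ with smooth coordinates $(s,u)\in[s_1,s_2]\times\mathbb R/2\pi\mathbb Z$ such that:*

1. *Each level curve of $s$ has positive curvature and meets every ray from the origin once. Also $x^\top\nabla s>0$, $s(-x)=s(x)$, and $u(-x)=u(x)+\pi$.*
2. *The vectors $\mathsf e=\nabla u/\|\nabla u\|$ and $\nu=-\nabla s/\|\nabla s\|$ are orthonormal eigenvectors of $\nabla^2\psi$.*
3. *For a closed interval $I$ of positive length, $T:=D^4\psi[\mathsf e,\mathsf e,\mathsf e,\nu]$ is negative wherever $u\in I+\{0,\pi\}$.*

The mean map of a minimal exponential family with finite support is a diffeomorphism onto the interior of the convex hull of that support (Brown, 1986, Chapter 3). Hence, for $f\in C_c^\infty(\mathbb R^2)$, the function $\tilde f=f\circ(\nabla\psi)^{-1}$ extends smoothly by zero outside $\operatorname{int}\mathcal H$.

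**Lemma A.5 (Realizing a smooth function with $n$ tokens).** *For each even $f\in C_c^\infty(\mathbb R^2)$ there are even functions $f_n$ on $\mathcal H$ such that $\sup|f_n-\tilde f|=O(1/n)$ and, for all large $n$,*

$$\big\|D_x^j\big(\mathbb E_xf_n(\bar X)-f(x)\big)\big\|\le Cn^{-3}e^{-3\psi(x)}\qquad(x\in\mathbb R^2,\ j=0,1,2).$$

## B THE CONSTRUCTION AND ITS ESTIMATES

Fix $\varepsilon$ and put $\kappa=\varepsilon/8$. Take the five-value data of Lemma A.3, and write $\Delta=\mathbf r^\top(P^+-P^-)\in(0,R]$. Every choice in B.1 and B.2 is made before $n$.

### B.1 The height function

Choose a smooth $f_0:\mathbb R^2\to[0,1]$ equal to one on the bounded component of the complement of $\mathcal U$ and to zero on the unbounded component. On $\mathcal U$, let it be a function of $s$ with negative derivative on $(s_1,s_2)$.

Choose a smooth $\zeta:[0,1]\to[0,1]$ that vanishes on $[\kappa/2,1-\kappa/2]$ and has $\zeta(0)=\zeta(1)=1$. Take $0<\gamma<\min\{\kappa/2,p_{\min}/8\}$ with $\gamma(1+\sup|\zeta'|)<1$. Define

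$$t=(1-\gamma)f_0+\gamma\zeta(f_0)e^{-2\psi},\qquad \Omega(x)=\min\{1,\|x\|\}e^{-2\psi(x)}.$$

Then

$$x^\top\nabla t=\big[1-\gamma+\gamma\zeta'(f_0)e^{-2\psi}\big]x^\top\nabla f_0-2\gamma\zeta(f_0)e^{-2\psi}x^\top\nabla\psi.$$

Both terms are nonpositive. The first is negative where $0<f_0<1$, and the second is negative at all other nonzero points. Thus $t$ is even and decreases strictly from one to zero along every ray. It equals $1-\gamma+\gamma e^{-2\psi}$ near zero and $\gamma e^{-2\psi}$ outside a compact set. Consequently,

$$t\asymp e^{-2\psi},\qquad\|\nabla t\|\asymp\Omega,\qquad\|\nabla^2t\|\le Ce^{-2\psi}. \tag{10}$$

Define the band and its core by

$$\mathcal B=\{\kappa\le t\le1-\kappa\},\qquad\mathcal C=\{4\kappa\le t\le1-4\kappa\}.$$

Since $|t-f_0|\le\gamma$, we have $t=(1-\gamma)f_0$ near $\mathcal B$. In particular, $\mathcal B\subset\operatorname{int}\mathcal U$, and $\nabla t=\|\nabla t\|\nu$ on $\mathcal B$.

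Fix a smooth $\chi:[0,1]\to[0,1]$ supported in $(\kappa,1-\kappa)$. Require it to be less than one on $[0,3\kappa]$, positive on $[2\kappa,4\kappa]$, and equal to one on $[4\kappa,1-4\kappa]$.

### B.2 The speed around a level curve

Put $H=\nabla^2\psi/2$. On $\mathcal B$, denote its eigenvalues in the directions $\mathsf e,\nu$ by $H_{\mathsf e},H_\nu\in[c,1/2]$. Define

$$g_j(z)=\frac{1-(1-\eta z)^j}{z},\qquad S_K=\eta\sum_{j=0}^{K-1}(1-\eta H_\nu)^{K-1-j}g_j(H_{\mathsf e})^3,$$

$$\Gamma=\frac{\lambda\omega^2\|\nabla t\|\,\|\nabla u\|\,S_K}{24\,g_K(H_{\mathsf e})}\,T, \tag{11}$$

taking limits when $K=\infty$. For $j\ge1$ and $0<z\le1/2$, we have $\eta\le g_j(z)\le1/z$. For $K\ge2$, it follows that

$$\eta^4\le S_K\le H_\nu^{-1}H_{\mathsf e}^{-3}.$$

This is where depth two is needed, since $S_1=0$.

Uniformly over $x\in\mathcal B$, $\lambda,\eta\in[\varepsilon,1]$, and $K\ge2$, the quantity $\Gamma$ is therefore bounded, and it is at most $-c$ where $u\in I+\{0,\pi\}$. Choose a smooth $\pi$-periodic function $M$ such that $\Gamma\le M(u)$ for all these parameters and $M\le-c$ on a subinterval of $I$.

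Let $\vartheta'$ be one plus a smooth nonnegative $\pi$-periodic bump with integral $\pi$ per period. Place the support of the bump in a part of that subinterval of length $\ell$. The Cauchy–Schwarz inequality gives

$$\int_0^\pi M\vartheta'^2\,du\le\pi\max|M|-c\pi^2/\ell.$$

Fix $\ell$ so that this is negative, and call the integral $-\pi\mu$. There is then a smooth $\pi$-periodic $Q$ with

$$M\vartheta'^2+Q'=-\mu<0. \tag{12}$$

Fix a primitive $\vartheta$ of $\vartheta'$. It satisfies $\vartheta(u+\pi)=\vartheta(u)+2\pi$.

### B.3 The target reward law and the finite model

The phase $\Theta=\vartheta(u)-c_0t/\omega$ is well defined and even, modulo $2\pi$, on $\mathcal B$. The functions

$$f^{(0)}=t-\gamma e^{-2\psi},\qquad f^{(1)}=\chi(t)\cos\Theta,\qquad f^{(2)}=\chi(t)\sin\Theta$$

are therefore even, smooth, and compactly supported, where the last two are extended by zero. Put $\delta=n^{-5/2}$ and define the target law

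$$P^*=P^-+t(P^+-P^-)+\sqrt{1-\delta}\,\big(f^{(1)}v_1+f^{(2)}v_2\big).$$

Its entries are at least $p_{\min}$, and its mean reward is $\mathbf r^\top P^-+\Delta\, t$. By (8) and the skew-symmetry of $A$,

$$\begin{aligned}B^*:=\sum_k(AP^*)_k\nabla P_k^*&=c_0\nabla t+(1-\delta)\omega\big(f^{(1)}\nabla f^{(2)}-f^{(2)}\nabla f^{(1)}\big)\\&=c_0\big[1-(1-\delta)\chi(t)^2\big]\nabla t+(1-\delta)\omega\chi(t)^2\vartheta'(u)\nabla u.\end{aligned} \tag{13}$$

Apply Lemma A.5 to the three functions. For a token sequence $X=(X_1,\dots,X_n)$, set

$$\Pi(X)=P^-+\big[f_n^{(0)}(\bar X)+6\gamma\mathbf 1\{X_1=-X_2\}\big](P^+-P^-)+\sqrt{1-\delta}\sum_{j=1}^2f_n^{(j)}(\bar X)v_j.$$

Its entries sum to one. Entrywise, $\Pi(X)$ is within $7\gamma+O(1/n)$ of a value of $P^*$ when $\bar X\in\operatorname{int}\mathcal H$, and of $P^-$ otherwise. All entries are therefore positive for large $n$.

The responses of our model are the pairs $y=(X,k)$, with

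$$h(y)=6^{-n}\Pi_k(X),\qquad\phi(y)=n^{-1/2}\sum_{l=1}^nX_l,\qquad r(y)=r_k. \tag{14}$$

At $\theta=\sqrt n\,x$, the tokens have the law used in $\mathbb E_x$. Hence $H_\theta=H(x)\preceq\mathrm{Id}/2$. Since $\mathbb P_x(X_1=-X_2)=e^{-2\psi}/6$, the reward law is

$$P=\mathbb E_x\Pi(X)=P^*+E,\qquad E\text{ even},\qquad\|D^jE\|\le Cn^{-3}e^{-3\psi}\quad(j=0,1,2). \tag{15}$$

### B.4 Estimates for one round

We use the rescaled quantities

$$B=\sqrt n\,b_\theta,\qquad W=\sqrt n\,w_{\lambda,K},\qquad\hat J(x)=\frac{J(\sqrt n\,x)-\mathbf r^\top P^-}{\Delta},\qquad\tau=\frac{a}{n\beta}\le\frac1{\varepsilon n}.$$

A round sends $x$ to $x^+=x+\tau W$. From now on, $n$ is sufficiently large. Constants are independent of $n$, $x$, $\tau$, $\lambda\in[0,1]$, $\eta\in[\varepsilon,1]$, and $K\in\{1,\dots,\infty\}$.

**Lemma B.1 (Uniform expansion of the update).** *On all of $\mathbb R^2$,*

$$B=B^*+O(n^{-3}e^{-\psi}\Omega),\qquad\|B\|\asymp\Omega,\qquad\|W\|\le Ce^{\psi}\Omega\le C, \tag{16}$$

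$$W=g_K(H)B+O\big(n^{-1}\min\{1,\|x\|^2\}\,\Omega\big), \tag{17}$$

$$\hat J(x^+)-\hat J(x)=\tau\big\{\nabla t^\top W+O\big((n^{-3}+\tau)\Omega^2\big)\big\}. \tag{18}$$

*The error in (17) is zero if $\lambda=0$ or $K=1$. On $\mathcal C$, for $\lambda\ge\varepsilon$ and $K\ge2$,*

$$\nabla t^\top W=n^{-2}\,\Gamma\,\vartheta'(u)^2\,\nabla u^\top W+O(\delta). \tag{19}$$

**Lemma B.2 (Monotone quantities).** *Put $V=t+n^{-2}\chi(t)Q(u)$, with the second term zero outside $\mathcal B$.*

1. *If $t(x)\le3\kappa$ or $t(x)>1-\kappa$, then $\hat J(x^+)-\hat J(x)\ge c\tau\Omega^2$.*
2. *If $\tau\le n^{-3}$ and either $\lambda=0$ or $K=1$, then $\hat J(x^+)-\hat J(x)\ge c\delta\tau\Omega^2$ at every $x$.*
3. *If $2\kappa\le t(x)\le1-4\kappa$, then $u$ increases by at least $c\tau$ along the segment from $x$ to $x^+$.*
4. *If $x\in\mathcal C$, $\lambda\ge\varepsilon$, and $K\ge2$, then $V(x^+)-V(x)\le-c\tau n^{-2}$.*

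## C PROOFS

### C.1 Frozen descent and the preference gradient

*Proof of Lemma A.1.* Since $0<\Phi_\lambda''\le1/4$, we have $0\prec\nabla^2L_\lambda\preceq H_\theta$. Let $q_{\min}>0$ be the least preference probability. The inequality $\Phi_\lambda\ge\Phi_1$ gives

$$L_\lambda(w;\theta)+\log2\ge\mathbb E_\theta\big[\log(1+e^{d^\top w})-q\,d^\top w\big]\ge q_{\min}\mathbb E_\theta|d^\top w|\ge c\|w\|,$$

with $c$ uniform on compact sets of $\theta$. Thus the minimizer exists and is unique.

Taylor's theorem shows that a GD step lowers the loss by at least $\eta(1-\eta\|H_\theta\|/2)\|\nabla L_\lambda\|^2$, and the coefficient is at least $3\eta/4$. The iterates are bounded and their gradients tend to zero, so they converge to the minimizer.

At $w=0$, the loss is zero and its gradient is $-b_\theta$. Hence $L_\lambda(w_{\lambda,K};\theta)\le-\frac{3\eta}4\|b_\theta\|^2$, which is (6). The coercivity bound gives uniform boundedness. If $b_\theta=0$, all iterates vanish. Otherwise, (6) forces $w\ne0$. ∎

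*Proof of Lemma A.2.* Let $k,l$ be the reward indices of $Y,Y'$, so that $q-1/2=A_{kl}/2$. Exchanging the two responses gives $b_\theta=\mathbb E[\phi(Y)A_{kl}]$ and $\mathbb EA_{kl}=0$. We may therefore center $\phi(Y)$. Now use independence and

$$\nabla_\theta P_k=\mathbb E\big[(\phi(Y)-\mathbb E\phi)\mathbf 1\{r(Y)=r_k\}\big].\qquad∎$$

### C.2 Rotation at constant reward

*Proof of Lemma A.3.* Take $\mathbf r=R(0,\kappa/3,2\kappa/3,\kappa,1)$. As $R\to\infty$, the matrix $A$ tends to $A^\infty$, where $A^\infty_{kl}=\operatorname{sign}(k-l)$. Put

$$v_1=(1,-2,1,0,0),\qquad v_2=(0,1,-2,1,0),$$

$$\bar P^-=\Big(\tfrac{1-\kappa}4,\tfrac{1-\kappa}4,\tfrac{1-\kappa}4,\tfrac{1-\kappa}4,\kappa\Big),\qquad\bar P^+=\Big(\tfrac\kappa4,\tfrac\kappa4,\tfrac\kappa4,\tfrac\kappa4,1-\kappa\Big).$$

Both $v_j$ are orthogonal to $\mathbf 1$ and $\mathbf r$, and $\bar P^\pm$ satisfy the stated reward bounds. Direct multiplication gives $A^\infty v_1=(1,0,-1,0,0)$ and $A^\infty v_2=(0,1,0,-1,0)$. Therefore

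$$v_j^\top A^\infty\bar P^\pm=0,\qquad v_2^\top A^\infty v_1=2,\qquad(\bar P^+)^\top A^\infty\bar P^-=1-2\kappa.$$

For large finite $R$, define

$$P^\pm=\bar P^\pm+\frac{(v_1^\top A\bar P^\pm)v_2-(v_2^\top A\bar P^\pm)v_1}{v_2^\top Av_1}.$$

Skew-symmetry gives $v_j^\top AP^\pm=0$ exactly. The correction preserves total mass and mean reward, and it tends to zero as $R\to\infty$. For large $R$, the vectors $P^\pm$ are thus positive and (8) holds. Multiplying both $v_j$ by a small positive number gives $p_{\min}>0$.

For four values, drop the last coordinate of each $v_j$ and use

$$\mathbf r=R\big(0,\tfrac13,\tfrac23,1\big),\qquad\bar P^-=\tfrac1{40}(19,1,19,1),\qquad\bar P^+=\tfrac1{40}(1,19,1,19).$$

Now $(\bar P^+)^\top A^\infty\bar P^-=9/20$ and $\mathbf r^\top(\bar P^+-\bar P^-)=3R/10$. The other identities and the correction are unchanged. ∎

### C.3 Closed eigenlines

*Proof of Lemma A.4.* The gradient and Hessian of $\psi$ are the mean and covariance of a unit vector. This gives the Lipschitz bound and $\nabla^2\psi\preceq\mathrm{Id}$. The function is even and strictly convex, with $\psi(0)=0$ and $\nabla^2\psi(0)=\mathrm{Id}/2$. Hence

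$$x^\top\nabla\psi\ge\psi\ge c\|x\|\min\{1,\|x\|\},$$

and the gradient estimates follow.

For every $x$, three consecutive vertices satisfy $x^\top\xi_k\ge0$. Each has probability at least $e^{-\psi}/6$. They are not collinear, so $\operatorname{Var}_x(z^\top X_1)\ge ce^{-\psi}\|z\|^2$. This completes (9).

Use polar coordinates $(\rho,\alpha)$ with unit frame $\mathsf e_\rho,\mathsf e_\alpha$. The averages over $k$ of the second, fourth, and sixth powers of $\cos(\alpha-k\pi/3)$ are $1/2$, $3/8$, and $(10+\cos6\alpha)/32$. The Taylor series of the analytic function $\psi$ is therefore

$$\psi=\frac{\rho^2}4-\frac{\rho^4}{64}+\frac{\rho^6}{576}+\frac{\rho^6\cos6\alpha}{23040}+O(\rho^8). \tag{20}$$

In the polar frame, $\rho^{-2}(\nabla^2\psi-\mathrm{Id}/2)$ extends smoothly in $(\rho,\alpha)$ to $\rho=0$ and equals

$$\operatorname{diag}(-3/16,-1/16)+O(\rho^2).$$

The limiting eigenvalues are distinct. For small $\rho$, there are thus smooth orthonormal eigenvectors $\mathsf e=\mathsf e_\alpha+O(\rho^2)$ and $\nu=-\mathsf e_\rho+O(\rho^2)$.

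The integral curves of $\mathsf e$ solve $d\rho/d\alpha=\rho^3G(\rho,\alpha)$ with $G$ smooth. The symmetries of the hexagon make $G$ odd and $\pi/3$-periodic in $\alpha$. For small $s>0$, the solution with $\rho(0)=s$ exists on $[-\pi/6,\pi/6]$ and is even by uniqueness. Its endpoint values agree, so it extends periodically to a closed curve.

The variational equation gives $\partial\rho/\partial s>0$. Thus $s$ is a smooth even function of $x$ near, but excluding, zero, with $x^\top\nabla s>0$ and $\nu=-\nabla s/\|\nabla s\|$. Along each curve, $\rho'$ and $\rho''$ are $O(\rho^3)$. The curvature numerator $\rho^2+2\rho'^2-\rho\rho''$ is therefore positive.

We next compute $T$ from (20). The quartic term contributes zero, because $\|z_1\mathsf e+z_2\nu\|^4$ has no $z_1^3z_2$ term. Reflection in the radial line gives $D^4(\rho^6)[\mathsf e_\alpha,\mathsf e_\alpha,\mathsf e_\alpha,\mathsf e_\rho]=0$, so the radial sextic term contributes $O(\rho^4)$.

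In complex notation, $\rho^6\cos6\alpha=\operatorname{Re}x^6$. Its fourth derivative in the required directions is $360\operatorname{Re}(x^2\mathsf e^3\nu)$. Substituting $\mathsf e=ie^{i\alpha}+O(\rho^2)$ and $\nu=-e^{i\alpha}+O(\rho^2)$ gives

$$T=-\frac{\rho^2}{64}\sin6\alpha+O(\rho^4).$$

Fix a small $s_0$ for which $T<0$ on the curve $s=s_0$ at the angles $\pi/12$ and $\pi+\pi/12$. Near that curve, let $u(x)$ be the polar angle at which the integral curve of $\nu$ through $x$ meets it. Transversality makes $(s,u)$ smooth coordinates on a thin annulus.

The gradient $\nabla u$ is nonzero and perpendicular to $\nu$. It is a positive multiple of $\mathsf e$ on $s=s_0$, and hence throughout the annulus. Central symmetry gives $u(-x)=u(x)+\pi$. After shrinking the annulus, continuity supplies $I$. ∎

### C.4 Approximation with control at infinity

*Proof of Lemma A.5.* Write $z=\nabla\psi(x)$ and let $g\in C_c^\infty(\operatorname{int}\mathcal H)$. Expand $g(\bar X)$ about $z$ through degree 29. Since the tokens are bounded and independent, the expected remainder is at most $C\,\mathbb E_x\|\bar X-z\|^{30}=O(n^{-15})$, uniformly in $x$.

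The cumulant of order $k$ of $\bar X$ is $n^{1-k}D^k\psi(x)$. Each central moment of positive order is therefore a polynomial in $1/n$ without constant term, with coefficients smooth in $z$. It follows that

$$\mathbb E_xg(\bar X)=g(z)+\sum_{j=1}^{14}n^{-j}(\mathcal D_jg)(z)+O(n^{-15}), \tag{21}$$

where the $\mathcal D_j$ are linear differential operators with smooth coefficients. The error is uniform because the discarded Taylor terms have compactly supported coefficients.

Define

$$G_0=\tilde f,\qquad G_k=-\sum_{j=1}^k\mathcal D_jG_{k-j},\qquad f_n=\sum_{k=0}^{14}n^{-k}G_k.$$

All $G_k$ are supported in $\operatorname{supp}\tilde f$. Applying (21) to each of them cancels the powers $n^{-1},\dots,n^{-14}$. Thus $\mathcal E(x)=\mathbb E_xf_n(\bar X)-f(x)$ is uniformly $O(n^{-15})$. Replacing $f_n$ by its even part preserves this bound and the bound $\sup|f_n-\tilde f|=O(1/n)$.

Relative to the uniform law, the token sequence has density $\exp\{n(x^\top\bar X-\psi(x))\}$. For $j\le3$, its derivatives of order $j$ are bounded by $Cn^j$ times the density. Hence $\|D^3\mathcal E\|\le Cn^3$.

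For a function $g\in C^3(\mathbb R)$ with $g$ and $g'''$ bounded, the inequality of Kolmogorov (1949) states that

$$\|g^{(j)}\|_\infty\le C\|g\|_\infty^{1-j/3}\|g'''\|_\infty^{j/3}\qquad(j=1,2).$$

Applying it along every line gives $\|D^j\mathcal E\|\le Cn^{6j-15}\le Cn^{-3}$ for $j\le2$. This proves the claim on any fixed disc.

For the exterior, choose $c_1>0$ with $\operatorname{supp}\tilde f\subset(1-c_1)\mathcal H$. If $\bar X$ lies in this support, then

$$x^\top\bar X-\psi(x)\le\log6-c_1\max_kx^\top\xi_k\le\log6-c_1\|x\|/2.$$

Outside a fixed disc, $f$ vanishes and the right side is at most $-c_1\|x\|/4$. There, for large $n$ and $j\le2$,

$$\|D^j\mathcal E\|\le Cn^2e^{-c_1n\|x\|/4}\le Cn^{-3}e^{-3\|x\|}\le Cn^{-3}e^{-3\psi}.\qquad∎$$

### C.5 Expansion of the update, uniformly in depth

*Proof of Lemma B.1.* **The preference gradient.** Evenness and (15) give $\|\nabla E\|\le Cn^{-3}e^{-\psi}\Omega$. Likewise, $\|\nabla P^*\|\le C\min\{1,\|x\|\}$. By (7),

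$$B-B^*=\sum_k(AE)_k\nabla P_k^*+\sum_k(AP)_k\nabla E_k=O(n^{-3}e^{-\psi}\Omega).$$

Outside $\mathcal B$, we have $B^*=c_0\nabla t$. On $\mathcal B$, formula (13) is a convex combination of the orthogonal nonzero vectors $c_0\nabla t$ and $\omega\vartheta'\nabla u$. Together with (10), this gives $\|B^*\|\asymp\Omega$, and hence $\|B\|\asymp\Omega$.

**The size of the inner output.** Suppose first that $\|w\|\le1$. The variable $d^\top w$ is a sum of independent centered terms, each bounded by two. Its variance is $v=4w^\top Hw\le2$, so its fourth moment is at most $3v^2+4v\le10v$. Since $\Phi_\lambda(z)\ge z^2/8-z^4/192$,

$$\mathbb E\Phi_\lambda(d^\top w)\ge\frac v{16}\ge\frac{H_{\min}}4\|w\|^2,$$

where $H_{\min}\ge ce^{-\psi}$ is the least eigenvalue of $H$. For $\|w\|>1$, convexity gives the lower bound $H_{\min}\|w\|/4$.

For large $n$, we have $\|b_\theta\|\le Cn^{-1/2}e^{-2\psi}<H_{\min}/4$ at every $x$. Inequality (6) therefore excludes $\|w_{\lambda,K}\|>1$ and then gives $\|w_{\lambda,K}\|\le4\|b_\theta\|/H_{\min}$. This proves (16) at every depth.

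**Comparison with IPO.** The rescaled inner iterates satisfy $W_0=0$ and

$$W_{j+1}=W_j+\eta B-\eta\sqrt n\,\mathbb E\big[d\,\Phi_\lambda'(d^\top W_j/\sqrt n)\big]. \tag{22}$$

Each moment of $d$ is bounded uniformly in $n$ and $x$. Since $\Phi_\lambda'(z)=z/4+O(|z|^3)$,

$$W_{j+1}=(\mathrm{Id}-\eta H)W_j+\eta B+\eta\,O(n^{-1}e^{3\psi}\Omega^3).$$

Summing this recursion multiplies the last error bound by at most $H_{\min}^{-1}\le Ce^{\psi}$. The identity $e^{4\psi}\Omega^3=\min\{1,\|x\|^2\}\Omega$ gives (17). There is no error for $\lambda=0$ or at the first step. Here and below, estimates uniform in finite $K$ pass to $K=\infty$ by Lemma A.1.

**The reward increment.** We have $\hat J=t+\mathbf r^\top E/\Delta$. Thus

$$(\nabla\hat J-\nabla t)^\top W=O(n^{-3}\Omega^2),\qquad\|\nabla^2\hat J\|\le Ce^{-2\psi}.$$

The outer step has length $O(1/n)$, and $\psi$ is Lipschitz. The second-order Taylor remainder is therefore $O(\tau^2e^{-2\psi}\|W\|^2)=O(\tau^2\Omega^2)$. This proves (18).

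**The normal drift.** Let $x\in\mathcal C$. The cumulant generating function of $d$ is

$$z\longmapsto n\big[\psi(x+z/\sqrt n)+\psi(x-z/\sqrt n)-2\psi(x)\big].$$

Its odd cumulants vanish. Its second, fourth, and sixth cumulants are $4H$, $2D^4\psi/n$, and $O(n^{-2})$. For a bounded vector $Z$, the moment–cumulant formula gives

$$\begin{aligned}\mathbb E[d(d^\top Z)^3]&=48(Z^\top HZ)HZ+\frac2nD^4\psi[Z,Z,Z,\cdot],\\\mathbb E[d(d^\top Z)^5]&=960(Z^\top HZ)^2HZ+O(1/n).\end{aligned}$$

Insert these identities into (22), using the expansion

$$\Phi_\lambda'(z)=\frac z4-\frac{\lambda z^3}{48}+\frac{\lambda z^5}{480}+O(|z|^7),$$

which holds on all of $\mathbb R$. Collecting the multiples of $HW_j$ yields scalars $\sigma_j=1+O(1/n)$ such that

$$W_{j+1}=(\mathrm{Id}-\eta\sigma_jH)W_j+\eta B+\frac{\eta\lambda}{24n^2}D^4\psi[W_j,W_j,W_j,\cdot]+O(n^{-3}). \tag{23}$$

On $\mathcal C$, equations (13) and (16) give

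$$\nu^\top B=O(\delta),\qquad\mathsf e^\top B=\omega\vartheta'\|\nabla u\|+O(\delta).$$

Take the $\nu$ component of (23). Its multiplier $1-\eta\sigma_jH_\nu$ lies in $[0,1-c]$, and its forcing is $O(n^{-2})$. Thus $\nu^\top W_j=O(n^{-2})$, uniformly in $j$. Also, (17) gives

$$W_j=g_j(H_{\mathsf e})\,\omega\vartheta'\|\nabla u\|\,\mathsf e+O(1/n).$$

Substitute this expression into the cubic term and replace $\sigma_j$ by one. Each substitution changes the $\nu$ component of (23) by $O(n^{-3})$. Hence

$$\nu^\top W_{j+1}=(1-\eta H_\nu)\nu^\top W_j+\frac{\eta\lambda T}{24n^2}\big(g_j(H_{\mathsf e})\,\omega\vartheta'\|\nabla u\|\big)^3+O(\delta).$$

The errors sum geometrically, so

$$\nu^\top W=\frac{\lambda TS_K}{24n^2}\big(\omega\vartheta'\|\nabla u\|\big)^3+O(\delta).$$

Finally, $\nabla u^\top W=g_K(H_{\mathsf e})\,\omega\vartheta'\|\nabla u\|^2+O(1/n)$. Multiplying the last display by $\|\nabla t\|$ and using (11) proves (19). ∎

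### C.6 Reward ascent, rotation, and descent

*Proof of Lemma B.2.* Outside $\mathcal B$, equations (6), (13), and (16) give

$$c_0\nabla t^\top W=B^\top W+O(n^{-3}\Omega^2)\ge c\Omega^2.$$

By (18), this proves parts 1 and 2 there.

On $\mathcal B$, we have $\Omega\asymp1$, and $\nabla t,\nabla u$ are orthogonal eigenvectors of $H$. Therefore

$$\nabla t^\top g_K(H)B=c_0\,g_K(H_\nu)\big[1-(1-\delta)\chi(t)^2\big]\|\nabla t\|^2+O(n^{-3}).$$

For $t\le3\kappa$, the bracket has a positive lower bound independent of $n$. It dominates the $O(1/n)$ errors from (17) and (18), proving part 1. Everywhere on $\mathcal B$, the bracket is at least $\delta$. Under the hypotheses of part 2, equation (17) is exact and the remaining errors are $O(n^{-3})=o(\delta)$. This proves part 2.

On $\{2\kappa\le t\le1-4\kappa\}$, the cutoff $\chi(t)$ is bounded below. Hence

$$\nabla u^\top W=g_K(H_{\mathsf e})\,\omega\chi(t)^2\vartheta'\|\nabla u\|^2+O(1/n)\ge c. \tag{24}$$

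The outer step stays in $\mathcal B$ and changes $u$ by $\tau\nabla u^\top W+O(\tau^2)$. This proves part 3.

On $\mathcal C$, we have $\chi(t)=1$ and $\chi'(t)=0$. Combining (19), $\Gamma\le M$, (12), and (24) gives

$$\nabla V^\top W\le n^{-2}(M\vartheta'^2+Q')\nabla u^\top W+O(\delta)\le-cn^{-2}.$$

The second-order term also has the required sign. Let $k_g\ge c$ be the curvature of the level curve through $x$. Differentiating $t$ twice along that curve, with respect to arc length, gives $\nabla^2t[\mathsf e,\mathsf e]=-k_g\|\nabla t\|$.

By (19) and (24), $\nu^\top W=O(n^{-2})$ and $\mathsf e^\top W\ge c$. Since $\nabla^2V=\nabla^2t+O(n^{-2})$, it follows that $\nabla^2V[W,W]\le-c$. The third derivatives of $V$ are uniformly bounded, so

$$V(x^+)-V(x)\le-c\tau n^{-2}-c\tau^2+C\tau^3.$$

As $\tau\le1/(\varepsilon n)$, the last two terms have a nonpositive sum for large $n$. ∎

### C.7 Completion of the separation theorem

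*Proof of Theorem 3.1.* Use model (14), with

$$\beta_0=n^2,\qquad\mathcal T=\sqrt n\,\{x:2\kappa\le t(x)\le5\kappa\}.$$

Fix $n$ large enough for Lemmas B.1 and B.2. By (10) and (15), we may also require $\hat J\asymp e^{-2\psi}$. Thus $\hat J$ is positive, and its superlevel sets at positive levels are compact. Finally, require that $|\hat J-t|$, $|V-t|$, and the changes of $\hat J$ and $V$ in any round are all below $\kappa/10$. This is possible because both functions are uniformly Lipschitz and steps have length $O(1/n)$.

Part 1 is Lemma A.1.

**Part 3.** The condition $a_i\le\beta/\beta_0$ says that $\tau_i\le n^{-3}$. Lemma B.2(2) gives strict reward increase whenever the parameter moves. It also shows that no nonzero point maximizes $J$. The maximum is attained, so zero is its unique maximizer.

The run stays in a compact superlevel set and satisfies $\sum_i\tau_i\Omega(x_i)^2<\infty$. If it is non-stalling, a subsequence has $\Omega(x_i)\to0$, and hence $x_i\to0$. Monotonicity gives $J(\theta_i)\to J_*$. Compactness and uniqueness of the maximizer then give $\theta_i\to0$.

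**Part 2.** By (16), $b_\theta$ vanishes only at zero. Lemma A.1 shows that zero is the only fixed point.

Superlevel sets at levels just below $J_*$ form a neighborhood base at zero and lie in $\{t>1-\kappa\}$. Lemma B.2(1) makes them invariant under every $F_{\lambda,K}$. The argument for part 3 gives convergence within them, proving local asymptotic stability.

Since $\|g_K(H)B\|\ge\eta\|B\|\ge c\Omega$, equation (17) bounds the relative difference from IPO by $Cn^{-1}\min\{1,\|x\|^2\}$. This gives (5) for large $n$. As $w_{0,K}=O(\|\theta\|)$, the difference is $O(\|\theta\|^3)$.

**The reward bounds.** We have $\hat J(0)\ge1-\kappa/10$, whereas $\hat J\le5.1\kappa$ on the trap. Lemma A.3 gives

$$J_*\ge(1-1.1\kappa)R,\qquad\max_{\mathcal T}J\le7.1\kappa R.$$

Since $\varepsilon=8\kappa$, this proves (4).

**Part 4.** If $t(x_0)>1-5\kappa$, then $J_*-J(\theta_0)\le5.2\kappa\Delta<\varepsilon R$. The hypothesis therefore implies $t(x_0)\le1-5\kappa$, and so $V(x_0)\le1-4.9\kappa$.

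Whenever $4.2\kappa\le V(x_i)\le1-4.2\kappa$, the point $x_i$ lies in $\mathcal C$. Lemma B.2(4) then lowers $V$ by at least $c\tau_in^{-2}$. From below $4.2\kappa$, one round cannot raise $V$ above $4.3\kappa$. Induction gives

$$V(x_i)\le\max\{V(x_0),4.3\kappa\}\qquad\text{for all }i.$$

Hence $t(x_i)\le1-4\kappa$, which keeps the run away from zero. Also,

$$\hat J(x_i)\le\max\{\hat J(x_0)+0.4\kappa,\ 4.5\kappa\}\le\hat J(x_0)+\varepsilon.$$

This proves both assertions for arbitrary fractions.

Now suppose that $\sum_i a_i=\infty$. The decrease of $V$ forces $V(x_i)<4.2\kappa$ at some finite time. From then on, $V\le4.3\kappa$, and so $t<5\kappa$.

For the other boundary of the trap, note that $\hat J\le2.8\kappa$ implies $t\le3\kappa$. Lemma B.2(1) and the bound on one-round changes give

$$\hat J(x_i)\ge\min\{\hat J(x_0),2.7\kappa\}>0.$$

The set on which $\hat J$ lies between this lower bound and $2.8\kappa$ is compact and excludes zero. On it, $\Omega$ is bounded below, so each round increases $\hat J$ by at least a fixed multiple of $\tau_i$. The run must therefore reach $\hat J>2.8\kappa$. Afterwards, $\hat J\ge2.7\kappa$, and so $t>2\kappa$.

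Thus the run eventually remains in $\mathcal T$. By Lemma B.2(3), a continuous lift of $u$ along its successive segments tends to infinity. The run winds around the origin infinitely often. ∎

### C.8 The thresholds for a persistent trap

*Proof of Proposition 3.3.* For part 1, we first find a smooth function $U$ and a positive continuous function $\varrho$ with $b_\theta=\varrho(\theta)\nabla U(\theta)$. If $m=1$, take $\varrho=1$ and let $U$ be a primitive of $b_\theta$.

Otherwise, list the rewards as $r_1<r_2<r_3$, adding values of probability zero if necessary. Put

$$N=(-A_{21},0,A_{32}),\qquad D=\Big(\frac{A_{31}}{A_{21}+A_{32}},\ 1,\ \frac{A_{31}}{A_{21}+A_{32}}\Big).$$

The entries of $D$ are positive, and direct substitution gives $A_{kl}=N_kD_l-D_kN_l$. By (7),

$$b_\theta=(D^\top P)^2\,\nabla_\theta\frac{N^\top P}{D^\top P},$$

which has the required form.

On $\mathcal K$, all inner outputs are uniformly bounded by Lemma A.1. On bounded intervals, $\Phi_\lambda(z)\ge\Phi_1(z)\ge cz^2$. Since $\|b_\theta\|$ is bounded below on $\mathcal K$, inequality (6) gives $\nabla U^\top w\ge c(1+\|w\|^2)$.

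The Hessian of $U$ is bounded on the convex hull of $\mathcal K$. For a run remaining in $\mathcal K$ and all sufficiently large $\beta$, Taylor's theorem therefore gives

$$U(\theta_{i+1})-U(\theta_i)\ge c\frac{a_i}{\beta}(1+\|w\|^2)-C\frac{a_i^2}{\beta^2}\|w\|^2\ge c\frac{a_i}{\beta}.$$

Since $U$ is bounded on $\mathcal K$, we obtain $\sum_i a_i<\infty$.

For part 2, use the four-value data of Lemma A.3 in Appendix B. The proof of Theorem 3.1 used the five-value reward bounds only to derive (4). In their place, $\Delta=3R/10$ and $\kappa<1/80$ give

$$J_*-\max_{\mathcal T}J\ge(1-5.2\kappa)\frac{3R}{10}>\frac R4.\qquad∎$$
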